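# Near-optimality and stability of the nearest symmetric matrix under submatrix constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_E$ be the set of symmetric least-squares solutions of $X^TAX=B$ that share a leading principal submatrix with a given symmetric matrix $\tilde A$. Yuan and Dai found the member $\hat A$ of $S_E$ nearest to $\tilde A$ in the Frobenius norm. We ask by what factor $\hat A$ can fail to be nearest in the spectral norm. For every $X$, the worst factor over $B$ is $\frac1\pi\ln N+O(1)$, where $N$ counts the dyadic scales of the principal angles between the range of $X$ and the prescribed coordinates. The upper bound holds in all orthogonally invariant norms. Up to an additive absolute constant, no rule for selecting from $S_E$, linear or not, has a better Lipschitz constant in the spectral norm. We then allow any fixed symmetric pattern of prescribed blocks that leaves some block free. In the worst case over $X$ and the block sizes, both quantities are of order $1$, $\ln n$ or $\sqrt n$, according as the pattern of free blocks has triangle number $1$, $2$ or at least $3$. Two overlapping principal submatrices already give $\sqrt n$.

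*MSC:* 65F18; 15A24; 15A60

*Keywords:* Symmetric matrix; Submatrix constraint; Best approximation; Triangular truncation; Model updating

## 1. Introduction

We write $\mathbb{R}^{m\times n}$ for the real $m\times n$ matrices and $\mathrm{SR}^{n\times n}$ for the symmetric matrices of order $n$, with the trace inner product. The Moore–Penrose inverse of $A$ is $A^+$, the Hadamard product is $A*B$, and $e_i$ is a coordinate vector. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(q)}$ denote the spectral, Frobenius and Schatten $q$-norms.

In finite element model updating, an analytical mass or stiffness matrix $\tilde A$ is corrected so that measured modes $X$ satisfy an orthogonality relation $X^TAX=B$ (see [4,6]). Yuan and Dai [17] required a reliable principal submatrix to stay unchanged, and gave a formula for the correction of least Frobenius norm. However, the largest change in the energy $x^TAx$ of a unit vector is the *spectral* norm of the correction, and this norm also bounds the movement of the eigenvalues of $\tilde A$. Without the submatrix constraint, the Frobenius correction is least in every orthogonally invariant norm. It is natural to ask how much of this property survives the constraint.

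Let $X\in\mathbb{R}^{n\times p}$, $B\in\mathrm{SR}^{p\times p}$, $\tilde A\in\mathrm{SR}^{n\times n}$, and let $\Omega$ be a symmetric set of prescribed positions. The case of [17] is $\Omega=\{1,\dots,r\}^2$. Put

$$\mathcal V=\{\Delta\in\mathrm{SR}^{n\times n}:\Delta_{ij}=0\text{ on }\Omega\},\qquad \mathcal L(\Delta)=X^T\Delta X\quad(\Delta\in\mathcal V).$$

Let $S_E$ be the set of minimizers of $\|X^TAX-B\|_F$ over $\tilde A+\mathcal V$, and let $\hat A$ be its member nearest to $\tilde A$ in the Frobenius norm. If $R$ is the orthogonal projection of $B-X^T\tilde AX$ onto $\mathcal L(\mathcal V)$, then $S_E=\tilde A+\mathcal L^{-1}(R)$ and $\hat A=\tilde A+\mathcal L^+R$. The spectral distance from $\tilde A$ to $S_E$ is

$$\mu(R)=\min\{\|\Delta\|:\Delta\in\mathcal V,\ \mathcal L(\Delta)=R\}.$$

The *loss factor* $\rho$ is the least nonnegative constant such that $\|\hat A-\tilde A\|\le\rho\,\mu(R)$ for all $B$.

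An *updating rule* is any map $\varphi:\mathcal L(\mathcal V)\to\mathcal V$ with $\mathcal L(\varphi(R))=R$. Its *stability constant* is the least $c\in[0,\infty]$ such that

$$\|\varphi(R)-\varphi(R')\|\le c\,\mu(R-R')\quad\text{for all }R\ne R'.$$

Here $\mu(R-R')$ is the spectral distance between the two solution sets. Let $\lambda$ be the infimum of the stability constants of all rules. The rule $\mathcal L^+$ has constant $\rho$. Since $\|\Delta\|\le\|\Delta\|_F\le\sqrt n\|\Delta\|$, we have

$$\lambda\le\rho\le\sqrt n. \tag{1}$$

**Problem I.** For $\Omega=\{1,\dots,r\}^2$ and a given $X$, determine the size of $\rho$ and $\lambda$.

**Problem II.** For a given pattern of prescribed blocks, determine the worst-case growth of $\rho$ and $\lambda$ with $n$.

Solutions of least spectral norm are known for block completion [7] and for structured mapping problems [1]. For the generalized nearness problems of Li and Lim [11], Wang, Li and Lim [15] recently showed that rank-constrained minimizers can depend on the norm, and gave an iterative method for Schatten norms. Those works aim to find a minimizer in each norm. Our aim is to measure how well one formula serves all the norms, and for the problems above we know of no earlier bound beyond (1).

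Several of our tools are classical. The logarithmic growth of triangular truncation is due to Kwapień and Pełczyński [10], and its constant $1/\pi$ to Angelos, Cowen and Narayan [2]. The closest technical result is Mathias's logarithmic bound [13] for the multipliers $[(x_i-x_j)/(x_i+x_j)]$, of which Lemma 2 is a variant. We also use the linearization of Lipschitz maps, which goes back to Lindenstrauss [12], and Sobczyk's Hadamard matrix example [14]. A related difference between two and three terms occurs in the decomposition of bilinear forms [8,16].

Section 2 solves Problem I to within an additive absolute constant, for each $X$. Section 3 solves Problem II for all symmetric block patterns. Section 4 gives an algorithm for bounding the loss and two examples.

## 2. The solution of Problem I

We need two lemmas. For a subspace $\mathcal N$ of a finite-dimensional normed space $\mathcal W$, let $\lambda(\mathcal W,\mathcal N)$ be the least norm of a linear projection on $\mathcal W$ with kernel $\mathcal N$.

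**Lemma 1.**

(a) *We have $\lambda=\lambda(\mathcal V,\ker\mathcal L)$, and a linear rule attains $\lambda$.*

(b) *Let $\iota:\mathcal W'\to\mathcal W$ and $\kappa:\mathcal W\to\mathcal W'$ be linear, with $\kappa\iota=I$, $\|\iota\|\|\kappa\|\le1$, $\iota\mathcal N'\subseteq\mathcal N$ and $\kappa\mathcal N\subseteq\mathcal N'$. Then $\lambda(\mathcal W',\mathcal N')\le\lambda(\mathcal W,\mathcal N)$.*

(c) *If linear maps $L_t:\mathcal W\to\mathbb{R}^m$ converge to a surjective map $L_0$ as $t\to0$, then $\lambda(\mathcal W,\ker L_0)\le\liminf_{t\to0}\lambda(\mathcal W,\ker L_t)$.*

**Proof.** (a) A rule with finite constant is differentiable somewhere, by Rademacher's theorem. Its derivative there is a linear rule with no larger constant. Linear rules $\varphi$ correspond bijectively to the projections $\varphi\mathcal L$ with kernel $\ker\mathcal L$, and the constant of $\varphi$ is $\|\varphi\mathcal L\|$.

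(b) A linear map $P$ is a projection with kernel $\mathcal N$ exactly when $P\mathcal N=0$ and $(I-P)\mathcal W\subseteq\mathcal N$. These properties pass from $(P,\mathcal N)$ to $(\kappa P\iota,\mathcal N')$.

(c) Let $J$ be a right inverse of $L_0$, and let $P_t$ be a projection of least norm with kernel $\ker L_t$. For small $t$ put $J_t=P_tJ(L_tJ)^{-1}$. Then $L_tJ_t=I$ and $P_t=J_tL_t$. If the lower limit is finite, take a sequence realizing it along which $J_t\to J_0$. The limit $J_0L_0$ of $P_t$ is a projection with kernel $\ker L_0$. $\square$

For $s_1,\dots,s_n\in[0,1]$, their *number of scales* is the number of intervals $(2^{-j-1},2^{-j}]$, $j=0,1,\dots$, that meet $\{1,s_1,\dots,s_n\}$.

**Lemma 2.** *Let $N$ be the number of scales of $s_1,\dots,s_n$. With $0/0=0$, put*

$$\Phi=\Big[\frac{s_i^2}{s_i^2+s_j^2}\Big],\qquad \Psi=\Big[\frac{s_is_j}{s_i^2+s_j^2}\Big].$$

*Hadamard multiplication by $\Psi$ has norm at most $\frac12$ in the spectral norm and in every Schatten norm. Multiplication by $\Phi$ has norm at most $\tau=\frac1\pi\ln N+2$ in the spectral norm. For $1<q<\infty$, it has norm at most $c_q$ in $\|\cdot\|_{(q)}$, where $c_q$ depends only on $q$.*

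**Proof.** Rows with $s_i=0$ vanish, and columns with $s_j=0$ are obtained as limits. It therefore suffices to treat the matrices with entries

$$\Phi_{ij}=\tfrac12+\tfrac12\tanh(u_i-v_j),\qquad \Psi_{ij}=\tfrac12\operatorname{sech}(u_i-v_j),$$

where $u_i=\ln s_i$ and the $v_j$ are arbitrary real numbers.

If $g$ is the Fourier transform of a measure of total variation $c$, then multiplication by $[g(u_i-v_j)]$ has norm at most $c$. Indeed, it is an integral of two-sided multiplications by diagonal unitary matrices. Both $\operatorname{sech}$ and $\operatorname{sech}^2$ are Fourier transforms of probability measures. This proves the claim for $\Psi$.

Next,

$$\Phi_{ij}=\int_0^\infty \mathbf 1[e^{2u_i}>te^{2v_j}]\,\frac{dt}{(1+t)^2}. \tag{2}$$

For each $t$, the indicator matrix is, up to permutations, a submatrix of a triangular matrix of ones. Macaev's theorem [9] states that triangular truncation is bounded in $\|\cdot\|_{(q)}$ for $1<q<\infty$, uniformly in the dimension. This gives $c_q$.

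For the spectral norm, move each $u_i$ to the midpoint $\bar u_i$ of its interval $(-(j+1)\ln2,-j\ln2]$. The change in $\Phi_{ij}$ is

$$\tfrac12(\bar u_i-u_i)\int_0^1\operatorname{sech}^2\big(u_i+t(\bar u_i-u_i)-v_j\big)\,dt,$$

which is a multiplier of norm at most $\frac14\ln2$. The $\bar u_i$ take at most $N$ values. After zero columns are deleted, each indicator matrix in (2) thus has the form $\mathbf 1[\alpha_i\ge\beta_j]$ with $\alpha_i,\beta_j\in\{1,\dots,N\}$.

For integers $|l|<N$ we have $\mathbf 1[l\ge0]=\frac12(1+\delta_{l0}+\operatorname{sign}l)$ and

$$\operatorname{sign}l=\frac1N\sum_{\nu=1}^N\cot(\omega_\nu/2)\sin(l\omega_\nu),\qquad \omega_\nu=\frac{(2\nu-1)\pi}N.$$

The last formula follows by summing the identity $\cot(\omega/2)\sin l\omega=1+2\sum_{j=1}^{l-1}\cos j\omega+\cos l\omega$, valid for $l\ge1$. The multipliers $1$ and $\delta_{l0}$ have norm at most $1$. The sign multiplier has norm at most

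$$\frac1N\sum_{\nu=1}^N|\cot(\omega_\nu/2)|\le\frac4\pi\sum_{2\nu-1<N}\frac1{2\nu-1}\le\frac4\pi+\frac2\pi\ln N.$$

Since $1+\frac2\pi+\frac14\ln2<2$, the bound $\tau$ follows. $\square$

We derive the upper bound for a wider class of constraints, which will be needed in Section 3. Let $J_1,\dots,J_k$, $k\ge1$, be disjoint index sets, let $\sigma$ be a permutation of $\{1,\dots,k\}$ with $\sigma^2=\mathrm{id}$, and let

$$\Omega=\bigcup_{a=1}^kJ_a\times J_{\sigma(a)}. \tag{3}$$

Let $E_a$ be the coordinate projector of $J_a$. Put $Q=XX^+$, $T=I-Q$ and

$$\mathcal P(Y)=\sum_aE_aYE_{\sigma(a)},\qquad \mathcal R(Y)=Y-QYQ=TY+YT-TYT.$$

Then $\mathcal N=\ker\mathcal L$ consists of the symmetric $Y$ with $\mathcal P(Y)=0$ and $QYQ=0$. Let $\Pi$ be the orthogonal projection of $\mathrm{SR}^{n\times n}$ onto $\mathcal N^\perp$. For every $A\in S_E$ we have $S_E=A+\mathcal N$, and hence

$$\hat A-\tilde A=\Pi(A-\tilde A). \tag{4}$$

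After an orthogonal change of basis within each $J_a$, we may assume that

$$\sum_aE_aTE_a=D^2,\qquad D=\operatorname{diag}(s_1,\dots,s_n),\quad 0\le s_i\le1. \tag{5}$$

Let $N$ be the number of scales of the $s_i$, and put $C_a=D^+E_aT$. The rows of $E_aT$ indexed by $i\in J_a$ are orthogonal and have lengths $s_i$. Therefore

$$E_aT=DC_a,\qquad C_a=E_aC_a=C_aT,\qquad \|C_a\|\le1.$$

If $Y=\mathcal P(Y)$, then $TY$ consists of the $k$ block columns $C_a^TDYE_{\sigma(a)}$, so

$$\|TY\|\le\sqrt k\,\|DY\|. \tag{6}$$

Let $\mathcal D$ divide the $(i,j)$ entry of a matrix by $s_i^2+s_j^2$, returning $0$ when $s_i=s_j=0$. Fix a symmetric $\Delta$ with $\|\Delta\|\le1$, and define symmetric matrices supported on $\Omega$ by

$$Z_0=\mathcal D\mathcal P\mathcal R(\Delta),\qquad Z_{l+1}=\mathcal D\mathcal P(TZ_lT).$$

With $W=\Delta(I-T/2)$ we have $\mathcal R(\Delta)=TW+W^TT$. Thus

$$\mathcal P\mathcal R(\Delta)=DW'+W'^TD,\qquad W'=\sum_aC_aWE_{\sigma(a)}. \tag{7}$$

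The terms of $W'$ occupy distinct block rows and block columns, so $\|W'\|\le1$. Write $Z_0=Y+Y^T$ with $Y=\mathcal D(DW')$. Then $DY=\Phi*W'$ and $DY^T=(\Psi*W')^T$. Lemma 2 and (6) give

$$\|TZ_0\|\le\sqrt k\,(\tau+\tfrac12),\qquad \|TZ_0T\|\le2\|TY^T\|\le\sqrt k. \tag{8}$$

Similarly,

$$\mathcal P(TZ_lT)=DW_lD,\qquad W_l=\sum_aC_aZ_lC_{\sigma(a)}^T,\qquad \|W_l\|\le\|TZ_lT\|. \tag{9}$$

Hence $Z_{l+1}=\Psi*W_l$, and $\|Z_l\|\le2^{-l}\sqrt k$ for $l\ge1$. The series $Z=\sum_{l\ge0}Z_l$ converges, with $\|Z-Z_0\|\le\sqrt k$.

The matrices $\mathcal P\mathcal R(\Delta)$ and $\mathcal P(TZ_lT)$ vanish wherever $s_i=s_j=0$, by (7) and (9). Consequently

$$D^2Z+ZD^2=\mathcal P\mathcal R(\Delta)+\mathcal P(TZT).$$

The left side equals $\mathcal P(TZ+ZT)$, because $Z=\mathcal P(Z)$. Thus $\mathcal P\mathcal R(\Delta-Z)=0$, which gives $\mathcal R(\Delta-Z)\in\mathcal N$. The difference $\Delta-\mathcal R(\Delta-Z)=Z+Q(\Delta-Z)Q$ is orthogonal to $\mathcal N$. It follows that

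$$\Pi\Delta=Q\Delta Q+\mathcal R(Z)=(Q\Delta Q+TZT)+(TZQ+QZT).$$

The two brackets are block diagonal and block off-diagonal with respect to $Q$ and $T$. By (8) and the bound on $Z-Z_0$, their norms are at most $2\sqrt k$ and $\sqrt k(\tau+\frac32)$. So

$$\|\Pi\Delta\|\le\sqrt k\,\big(\tfrac1\pi\ln N+6\big). \tag{10}$$

To pass to other norms, extend $\Pi$ by zero on the skew-symmetric matrices. The extension is self-adjoint and still satisfies (10), so by duality it has the same bound in the trace norm. The sum of the $j$ largest singular values of a matrix $Y$ equals $\min\{\|Y_1\|_{(1)}+j\|Y_2\|:Y=Y_1+Y_2\}$. The bound therefore holds for each of these sums, and by Fan's dominance theorem for every orthogonally invariant norm [5, Section IV.2].

For $1<q<\infty$ the logarithm can be removed. The map $\Pi_0\Delta=Q\Delta Q+\mathcal R\mathcal D\mathcal P\mathcal R(\Delta)$ is self-adjoint, and hence so is $(\Pi-\Pi_0)\Delta=\mathcal R(Z-Z_0)$. The latter map has spectral bound $2\sqrt k$, and the preceding argument gives it the same bound in $\|\cdot\|_{(q)}$. The triangle inequality gives $\|W'\|_{(q)}\le k\|\Delta\|_{(q)}$, and also gives (6) in $\|\cdot\|_{(q)}$ with $k$ in place of $\sqrt k$. By Lemma 2,

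$$\|\mathcal R(Z_0)\|_{(q)}\le3\|TZ_0\|_{(q)}\le3k^2(c_q+\tfrac12)\|\Delta\|_{(q)}.$$

In view of (4), these estimates establish the following theorem.

**Theorem 1.** *Let $\Omega$ have the form (3), and let $N$ be the number of scales of the $s_i$ in (5). For every orthogonally invariant norm $|||\cdot|||$,*

$$|||\hat A-\tilde A|||\le\sqrt k\,\Big(\frac1\pi\ln N+6\Big)\min_{A\in S_E}|||A-\tilde A|||.$$

*For the Schatten $q$-norm with $1<q<\infty$, the factor can be replaced by a constant depending only on $k$ and $q$.*

Now let $\Omega=\{1,\dots,r\}^2$, so that $k=1$. Let $\theta_1,\dots,\theta_f$ be the principal angles in $(0,\pi/2)$ between $\operatorname{range}X$ and $\mathcal E=\operatorname{span}(e_1,\dots,e_r)$. By the CS decomposition, the $s_i$ in $(0,1)$ are the numbers $\sin\theta_i$. Moreover, there are orthonormal vectors $y_i\in\mathcal E$ and $z_i\in\mathcal E^\perp$ such that $Q$ acts on $\operatorname{span}(y_i,z_i)$ as the projector onto the line through $\gamma_iy_i+z_i$, where $\gamma_i=\cot\theta_i$.

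We prove that $\lambda\ge\frac1\pi\ln N-2$. We may assume $N\ge2$. Discard the interval $(\frac12,1]$, and choose one angle from every fourth remaining occupied interval. The chosen sines differ by factors greater than $8$, and so do the cotangents. After relabelling,

$$\gamma_i\ge8\gamma_{i+1}\ \ (i<m),\qquad \gamma_m\ge1,\qquad m=\lceil(N-1)/4\rceil\ge N/8.$$

Put $U=[y_1,\dots,y_m,z_1,\dots,z_m]$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$. Lemma 1(b), with $\iota\Delta=U\Delta U^T$ and $\kappa\Delta=U^T\Delta U$, shows that $\lambda\ge\lambda'$, where $\lambda'$ belongs to the reduced problem

$$\Delta=\begin{bmatrix}0&F\\F^T&H\end{bmatrix},\qquad \Gamma F+F^T\Gamma+H=R\in\mathrm{SR}^{m\times m}.$$

By (1), $\lambda'\le\sqrt{2m}$. In this problem, $\mu(\Gamma W+W^T\Gamma)\le\|W\|$ for every $W$.

Take an optimal linear rule $\varphi$. Average the rules $R\mapsto(\Sigma\oplus\Sigma)\varphi(\Sigma R\Sigma)(\Sigma\oplus\Sigma)$ over all diagonal sign matrices $\Sigma$. The result is again an optimal rule. The diagonals of its blocks $F(R)$ and $H(R)$ depend only on the diagonal of $R=(r_{ij})$, and for $i\ne j$,

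$$F(R)_{ij}=a_{ij}r_{ij},\qquad H(R)_{ij}=h_{ij}r_{ij},\qquad \gamma_ia_{ij}+\gamma_ja_{ji}+h_{ij}=1. \tag{11}$$

Testing with $W=e_ie_j^T$ gives

$$|h_{ij}|\le\lambda'/\gamma_i\le\sqrt{2m}\;8^{i-m}. \tag{12}$$

To eliminate the unknown coefficients $a_{ij}$, we use random signs $\xi_1,\dots,\xi_m$ with

$$\mathbb E\,\xi_i\xi_j=c_{ij}:=\frac{2\gamma_i\gamma_j}{\gamma_i^2+\gamma_j^2}. \tag{13}$$

They can be constructed as follows. For each $l\ge1$, the pairs $\{i,i+l\}$ form disjoint paths and so split into two matchings. Select one matching at random, giving each of these two the probability $2\cdot8^{-l}$. These probabilities total at most $4/7$; give the remainder to the empty matching. Keep each pair $\{i,j\}$ of the selected matching with probability $c_{ij}/(2\cdot8^{-l})\le1$. Give the members of a kept pair the same sign, and otherwise choose the signs independently and uniformly. Then $\mathbb E\,\xi_i\xi_j$ is the probability that $\{i,j\}$ is kept, which proves (13).

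Let $M$ have zero diagonal and $M_{ij}=1/(\pi(j-i))$ for $i\ne j$. Hilbert's inequality gives $\|M\|\le1$, and

$$\frac\pi m\sum_{i<j}M_{ij}=\sum_{l=1}^m\frac1l-1\ge\ln m-1. \tag{14}$$

Take $W=M\operatorname{diag}(\xi)$ and $R=\Gamma W+W^T\Gamma$. Then $\mu(R)\le1$ and $r_{ij}=M_{ij}(\gamma_i\xi_j-\gamma_j\xi_i)$. With $\mathbf e=(1,\dots,1)^T$,

$$\lambda'\ge\frac1m\mathbf e^TF(R)\xi=\frac1m\sum_{i<j}M_{ij}\big[a_{ij}(\gamma_i-\gamma_j\xi_i\xi_j)+a_{ji}(\gamma_i\xi_i\xi_j-\gamma_j)\big].$$

Put $t_{ij}=(\gamma_i^2-\gamma_j^2)/(\gamma_i^2+\gamma_j^2)$. The choice (13) gives $\gamma_i-\gamma_jc_{ij}=\gamma_it_{ij}$ and $\gamma_ic_{ij}-\gamma_j=\gamma_jt_{ij}$. By (11), the bracket therefore has expectation $t_{ij}(1-h_{ij})$, which is at least $1-2\cdot64^{i-j}-|h_{ij}|$. Using (12) and (14), we obtain

$$\pi\lambda'\ge\ln m-1-\frac2{63}-\frac{\sqrt{2m}}m\sum_{l\ge1}l\,8^{-l}\ge\ln m-2.$$

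Finally, $m\ge N/8$ and $2+\ln8<2\pi$. Together with Theorem 1, this answers Problem I.

**Theorem 2.** *Let $\Omega=\{1,\dots,r\}^2$ and $X\in\mathbb{R}^{n\times p}$, and let $N$ be the number of scales of $\sin\theta_1,\dots,\sin\theta_f$. Then*

$$\frac1\pi\ln N-2\le\lambda\le\rho\le\frac1\pi\ln N+6.$$

*In particular, the stability constant of the Yuan–Dai solution exceeds that of any other updating rule by at most $8$.*

Counting the intervals that can be occupied gives a bound free of all dimensions.

**Corollary 1.** *Let $\Omega=\{1,\dots,r\}^2$, and suppose that $\sin\theta_i\ge\varepsilon$ for $i=1,\dots,f$, where $0<\varepsilon\le1$. Then $\hat A$ is nearest to $\tilde A$ in every orthogonally invariant norm up to the factor $\frac1\pi\ln(1+\log_2(1/\varepsilon))+6$. For $\varepsilon=10^{-16}$ this factor is less than $7.3$.*

## 3. The solution of Problem II

A *pattern* is a nonzero symmetric $d\times d$ matrix $G=(g_{ab})$ of zeros and ones. Given a partition of $\{1,\dots,n\}$ into possibly empty sets $J_1,\dots,J_d$, the block $J_a\times J_b$ is free if $g_{ab}=1$ and prescribed if $g_{ab}=0$. Let $\rho_n(G)$ and $\lambda_n(G)$ be the suprema of $\rho$ and $\lambda$ over all partitions, all $p$ and all $X\in\mathbb{R}^{n\times p}$. We assume $n\ge18$.

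The *triangle number* $\operatorname{tri}(G)$, familiar from minimum rank problems [3], is the largest $\ell$ for which there are indices $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$ with

$$g_{a_ib_i}=1,\qquad g_{a_ib_j}=0\quad(i>j). \tag{15}$$

We start with upper bounds, supposing that $\operatorname{tri}(G)\le2$. A zero row of $G$ corresponds to rows and columns that vanish in every $\Delta\in\mathcal V$. Deleting them, along with the corresponding rows of $X$, changes neither $\rho$ nor $\lambda$. So assume that $G$ has no zero row or column.

Every zero entry then extends to a configuration (15) with $\ell=2$. Hence $\operatorname{tri}(G)=1$ means that nothing is prescribed. In that case $\Pi\Delta=Q\Delta Q$, and $\lambda=\rho=1$ whenever $\mathcal L\ne0$.

Let $\operatorname{tri}(G)=2$ and $O_a=\{b:g_{ab}=0\}$. Suppose that $b_1\in O_{a_2}\cap O_{a_3}$ and $b_2\in O_{a_3}\setminus O_{a_2}$. Choosing $a_1$ and $b_3$ with $g_{a_1b_1}=g_{a_3b_3}=1$ gives (15) with $\ell=3$, a contradiction. Thus the sets $O_a$ are pairwise equal or disjoint.

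Let $\Lambda_1,\dots,\Lambda_k$ be the distinct nonempty sets among them. For $b\in\Lambda_\alpha$, symmetry gives $O_b=\{a:O_a=\Lambda_\alpha\}$. This set is nonempty and depends only on $\alpha$, so it is some $\Lambda_{\sigma(\alpha)}$, and $\sigma^2=\mathrm{id}$. The zeros of $G$ therefore form the set $\bigcup_\alpha\Lambda_\alpha\times\Lambda_{\sigma(\alpha)}$. After blocks are merged, $\Omega$ has the form (3) with $k\le d$. Theorem 1 applies, with $N\le n+1$.

We turn to lower bounds. Suppose that (15) holds and $2\ell m\le n$. Let $U_i,V_i\in\mathbb{R}^{m\times m}$, with $U_1$ and $V_1$ invertible. On the space $\mathcal W_\ell$ of matrices $\operatorname{diag}(F_1,\dots,F_\ell)$ with $F_i\in\mathbb{R}^{m\times m}$, consider the surjective map

$$L(F_1,\dots,F_\ell)=\sum_{i=1}^\ell U_i^TF_iV_i.$$

We claim that

$$\lambda_n(G)\ge\lambda(\mathcal W_\ell,\ker L). \tag{16}$$

Choose a partition admitting $2\ell$ disjoint sets $K_i\subseteq J_{a_i}$ and $K_i'\subseteq J_{b_i}$, each of size $m$. For $t>0$ let $X=[X',X'']$, where $X'$ has $t^{-i}U_i$ in the rows $K_i$, $X''$ has $t^jV_j$ in the rows $K'_j$, and all other entries are zero.

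Let $\mathcal W$ be the space of $\ell\times\ell$ block matrices $F=(F_{ij})$ with $F_{ij}=0$ whenever $g_{a_ib_j}=0$. Let $\kappa:\mathcal V\to\mathcal W$ extract the blocks $K_i\times K'_j$. Let $\iota$ place $F$ in these blocks, $F^T$ in the transposed blocks, and zeros elsewhere. Then

$$X'^T\Delta X''=L_t(\kappa\Delta),\qquad L_t(F)=\sum_{i\le j}t^{j-i}U_i^TF_{ij}V_j.$$

Also, $X'^T\Delta X'$ and $X''^T\Delta X''$ vanish for $\Delta=\iota F$. Lemma 1(b) gives $\lambda_n(G)\ge\lambda(\mathcal W,\ker L_t)$. Let $t\to0$ by Lemma 1(c), and then pass to the block diagonal part by Lemma 1(b). This proves (16).

For $\ell=2$, take $U_1=\operatorname{diag}(t^{2i})$, $V_1=\operatorname{diag}(t^{1-2j})$ and $U_2=V_2=I$. The $(i,j)$ entry of $L$ is

$$t^{2(i-j)+1}(F_1)_{ij}+(F_2)_{ij}.$$

Multiply the entries with $i<j$ by $t^{2(j-i)-1}$, which leaves the kernel unchanged. As $t\to0$ we obtain the surjective map with entries $(F_1)_{ij}$ for $i<j$ and $(F_2)_{ij}$ for $i\ge j$. By Lemma 1(c) and (b), $\lambda_n(G)$ is at least the norm of some projection $P$ on $\mathbb{R}^{m\times m}$ whose kernel is the space of lower triangular matrices.

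Average $F\mapsto\Sigma P(\Sigma F\Sigma')\Sigma'$ over all pairs of diagonal sign matrices. The result is a Hadamard multiplier and a projection with the same kernel, so it is strict upper triangular truncation. Apply it to $M$ and use (14) with $m=\lfloor n/4\rfloor\ge n/8$. This gives

$$\lambda_n(G)\ge\frac1\pi(\ln m-1)\ge\frac1\pi\ln n-1.$$

For $\ell=3$, keep $U_1$ and $V_1$, and take $U_2=\operatorname{diag}(t^{-2i})$ and $V_2=\operatorname{diag}(t^{2j+1})$. Let $U_3=[u_1,\dots,u_m]$ and $V_3=[v_1,\dots,v_m]$, where the matrices $u_iv_i^T$ are linearly independent. The $(i,j)$ entry of $L$ is

$$t^{2(i-j)+1}(F_1)_{ij}+t^{2(j-i)+1}(F_2)_{ij}+u_i^TF_3v_j.$$

Multiply the off-diagonal entries by $t^{2|i-j|-1}$ and let $t\to0$. The limit has entries $(F_1)_{ij}$ for $i<j$, $(F_2)_{ij}$ for $i>j$, and $u_i^TF_3v_i$ on the diagonal. It is surjective, so Lemma 1(c) and (b) give

$$\lambda_n(G)\ge\lambda\big(\mathbb{R}^{m\times m},\{F:u_i^TFv_i=0,\ i=1,\dots,m\}\big). \tag{17}$$

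Thus the first two terms absorb all the off-diagonal equations, leaving rank-one constraints that we may choose freely.

Let $h\ge2$ be the power of two with $9h\le n<18h$, and put $m=3h/2$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $h$. It is symmetric, with entries $\pm h^{-1/2}$, and satisfies $H^2=I$ and $\operatorname{trace}H=0$. Let $w_1,\dots,w_{h/2}$ be a basis of its $(-1)$-eigenspace. For $\varepsilon\ne0$, use in (17) the following $m$ rank-one functionals of $F=(f_{ij})$:

$$(e_m-\varepsilon e_j)^TFe_j\quad(j\le h),\qquad e_m^TF\begin{bmatrix}w_\nu\\0\end{bmatrix}\quad(\nu\le h/2).$$

With $\delta(F)=(f_{11},\dots,f_{hh})^T$, they span the same space as

$$f_{mj}-\varepsilon f_{jj}\quad(j\le h),\qquad w_\nu^T\delta(F)\quad(\nu\le h/2).$$

The latter functionals are linearly independent for every $\varepsilon$, including $0$. Let $\varepsilon\to0$ by Lemma 1(c). Then apply Lemma 1(b) with $\kappa=\delta$ and with $\iota$ the diagonal embedding. We obtain

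$$\lambda_n(G)\ge\lambda\big(\ell_\infty^h,\ker(I-H)\big).$$

The right side is Sobczyk's example [14]. A projection $P$ with this kernel has trace $h/2$ and satisfies $(I-H)(I-P)=0$. Hence $\operatorname{trace}(HP)=-h/2$, and

$$\frac h2\le\sum_{j=1}^h|e_j^TPHe_j|\le\sqrt h\,\|P\|_{\infty\to\infty}. \tag{18}$$

Therefore $\lambda_n(G)\ge\frac12\sqrt h\ge\sqrt n/9$. With (1), the classification is complete.

**Theorem 3.** *Let $G$ be a $d\times d$ pattern and let $n\ge18$.*

(i) *If $\operatorname{tri}(G)=1$, then $\lambda_n(G)=\rho_n(G)=1$.*

(ii) *If $\operatorname{tri}(G)=2$, then*
$$\frac1\pi\ln n-1\le\lambda_n(G)\le\rho_n(G)\le\sqrt d\,\Big(\frac1\pi\ln(n+1)+6\Big).$$

(iii) *If $\operatorname{tri}(G)\ge3$, then*
$$\frac{\sqrt n}9\le\lambda_n(G)\le\rho_n(G)\le\sqrt n.$$

**Corollary 2.** *For a fixed number $k\ge1$ of disjoint prescribed principal submatrices, the worst values of $\lambda$ and $\rho$ are of order $\ln n$. For two prescribed principal submatrices that may overlap, they are of order $\sqrt n$.*

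**Proof.** In the disjoint case, the sets $O_a$ are pairwise equal or disjoint, which excludes (15) with $\ell=3$. One prescribed block and the remaining free indices give $\ell=2$.

In the overlapping case, partition the indices into those in both sets, in the first only, in the second only, and in neither. Then

$$G=\begin{bmatrix}0&0&0&1\\0&0&1&1\\0&1&0&1\\1&1&1&1\end{bmatrix},$$

and rows $4,3,2$ with columns $1,2,3$ satisfy (15). $\square$

**Corollary 3.** *Let $1<q<\infty$ and $n\ge18$, and define $\lambda_n(G)$ and $\rho_n(G)$ with $\|\cdot\|_{(q)}$ in place of the spectral norm. If $\operatorname{tri}(G)\le2$, both are bounded in terms of $d$ and $q$ alone. If $\operatorname{tri}(G)\ge3$, both lie between $\frac19n^{|1/2-1/q|}$ and $n^{|1/2-1/q|}$.*

**Proof.** The upper bounds follow from the reduction to Theorem 1 and from comparison with the Frobenius norm, respectively.

The reductions leading to (18) remain valid, with $\ell_q^h$ in place of $\ell_\infty^h$. The only change is in the proof of (16). There $\|\iota F\|_{(q)}=2^{1/q}\|F\|_{(q)}$, while $\iota\kappa$ is a contraction, being a compression followed by passage to the off-diagonal part of a $2\times2$ block matrix. So $\|\iota\|\|\kappa\|\le1$ still holds.

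Finally, $|e_j^TPHe_j|\le h^{1/q-1/2}\|P\|_{q\to q}$ and $|e_j^THPe_j|\le h^{1/2-1/q}\|P\|_{q\to q}$. Summing over $j$ as in (18) gives $\|P\|_{q\to q}\ge\frac12h^{|1/2-1/q|}$, and $h>n/18$. $\square$

## 4. An algorithm and two examples

For one leading block, $N$ can be read off from quantities already computed in [17]. In the notation of that paper, $\operatorname{range}X$ is spanned by the columns of $\begin{bmatrix}U_1\\0\end{bmatrix}$ and $\begin{bmatrix}U_2S\\P_1\end{bmatrix}$, where $S$ is defined by its Eq. (23). The nonzero singular values of $S$ are therefore the numbers $\cot\theta_i$.

**Algorithm 1.**

1. Run Algorithm 1 of [17] to obtain $\hat A$ and the nonzero singular values $\gamma_1,\dots,\gamma_f$ of $S$.
2. Let $N$ be the number of distinct integers among $0$ and $\lfloor\frac12\log_2(1+\gamma_i^2)\rfloor$, $i=1,\dots,f$.
3. Return $\hat A$ and $c=\frac1\pi\ln N+6$.

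By Theorem 1, no member of $S_E$ is nearer to $\tilde A$ than $\hat A$ by more than the factor $c$, in any orthogonally invariant norm.

**Example 1** (The spacing of the angles). Let $n=2r$, and let $X$ have the columns $\cos\theta_i\,e_i+\sin\theta_i\,e_{r+i}$, $i=1,\dots,r$. If $r=2^\nu-1$ and $\sin\theta_i=i/2^\nu$, then $N=\nu+1$. By Theorem 2, both $\lambda$ and $\rho$ equal $\frac1\pi\ln\ln n+O(1)$. If instead $\sin\theta_i=2^{-i}$, then $N=r+1$, and both equal $\frac1\pi\ln n+O(1)$.

**Example 2** (The factor $\sqrt k$ in Theorem 1). Let $n=2k+1$ and prescribe only the first $k$ diagonal entries. Put $u_a=e_{k+a}+e_n$, and let $X$ have the columns $e_a+\varepsilon u_a$, $a=1,\dots,k$, where $\varepsilon>0$. By symmetry $s_1=\dots=s_k$, so $N\le2$. Take

$$\tilde A=0,\qquad B=X^T\Delta X,\qquad \Delta=\sum_{a=1}^k(e_ae_{k+a}^T+e_{k+a}e_a^T).$$

Then $\Delta\in S_E$ and $\|\Delta\|=1$.

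Divide the diagonal equations by $2\varepsilon$ and let $\varepsilon\to0$. The constraint functionals on $\mathcal V$ tend to $A\mapsto A_{ab}$ for $a<b\le k$ and $A\mapsto u_a^TAe_a$ for $a\le k$. These limits are nonzero and mutually orthogonal, so the least-norm solution converges:

$$\hat A\to\frac12\sum_{a=1}^k(e_au_a^T+u_ae_a^T),\qquad \|\hat A\|\to\frac12\sqrt{k+1}.$$

Thus the order $\sqrt k$ in Theorem 1 cannot be improved.
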